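# Asymptotically minimax estimation over ellipsoids in the uniform norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function of $d$ variables is observed in Gaussian white noise. Its Fourier coefficients lie in an ellipsoid whose weights are monotone in each coordinate and satisfy a mild growth condition. For every such ellipsoid, one variational formula gives the asymptotic minimax risk in the uniform norm within a factor of 2. We prove that the formula is asymptotically exact for all these ellipsoids if $d=1$. For $d\ge2$ it is exact if the sublevel sets of the weights nearly fill boxes, and also, whatever their shape, if the smoothness is below or above a critical order. Sobolev-type classes lie below this order. Analytic classes lie above it, where a linear estimator is asymptotically minimax. For the critical weights $\exp(c\log^2(1+|k|))$, the limiting ratio of the minimax risk to the linear minimax risk rises continuously from $1/2$ to $1$ with $c$.

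*Keywords:* analytic function; ellipsoid; entropy; exact constant; minimax risk; uniform norm

## 1. Introduction

Pinsker (1980) described the minimax $L_2$-risk over ellipsoids by a single formula and showed that a linear filter attains it asymptotically. For the uniform norm, exact constants have been found class by class. Korostelev (1993) and Donoho (1994) treated Hölder balls, with extensions by Bertin (2004) and Gaïffas (2007). There the class and the loss are defined by the same norm.

Golubev, Levit and Tsybakov (1996) found the exact uniform risk for functions analytic in a strip, and Guerre and Tsybakov (1998) added the $L_p$-risks. The optimal estimators are again linear. Golubev *et al.* pointed out that their class is essentially an ellipsoid with exponential weights, so that the norms of the class and of the loss do not match. For Sobolev ellipsoids, Tsybakov (1998) constructed sharp adaptive estimators in the uniform norm and bounded their loss of efficiency.

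Two questions arise. What replaces Pinsker's formula for a general ellipsoid when the loss is uniform? How far beyond analytic functions do linear estimators remain optimal?

We study these questions for ellipsoids with monotone weights. An $L_2$-constraint allows a function to have a few high peaks or many low ones, whereas the noise can be large on a set only if that set is large. Bias and noise are therefore linked through the size of the set on which they occur. In several dimensions this size must be measured at every scale in every direction. We record it by an *entropy profile*, and our formula is an optimal recovery problem over pairs of profiles. It is exact in three regimes, which include every admissible ellipsoid on the circle. It also shows that the behaviour found for analytic functions breaks down at weights of log-normal growth.

Several ingredients have precedents. The combination of pairwise linear estimators follows work on unions of convex sets by Cai and Low (2004) and Juditsky and Nemirovski (2020). Our constraints on the noise have the form found by Bolthausen and Kistler (2006) in a non-hierarchical random energy model. Peaks hidden in noise are used by Tsybakov (1998) and Lepski and Tsybakov (2000), and truncated second moments are standard in sparse detection (Ingster 1997). The factor $1+s$ in (2.5) corresponds to the threshold for exact support recovery (see Butucea *et al.* 2018). The reduction to profiles rests on the sandwich theorem of Frank (1982).

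## 2. Main results

We observe

$$dY(x)=f(x)\,dx+\varepsilon\,dW(x),\qquad x\in\mathbb T^d=\mathbb R^d/\mathbb Z^d,\tag{2.1}$$

where $dW$ is Gaussian white noise and $\varepsilon\to0$. All functions are real, $\|\cdot\|$ is the $L_2$-norm, and the *spectrum* of $f$ is the set of $k\in\mathbb Z^d$ with $\hat f(k)\ne0$. The unknown function belongs to

$$F=\Big\{f:\sum_k a_k^2|\hat f(k)|^2\le1\Big\},\qquad 0<a_k\le\infty ,$$

where $a_k=\infty$ forces $\hat f(k)=0$. For $l\in\mathbb Z^d$ define the *box* $[l]=\{k:|k_i|\le|l_i|\text{ for all }i\}$, and let $N(t)=\#\{k:a_k\le t\}$. Two assumptions are made throughout.

**(M)** $a_k\le a_l$ whenever $k\in[l]$.

**(G)** $N$ is finite and unbounded, and for some $C_0$ and $0<\gamma<2$ we have $N(st)\le C_0s^\gamma N(t)$ for all $s\ge1$, $t\ge a_0$.

For $a_k=(1+|k|)^\beta$, assumption (G) is the usual condition $\beta>d/2$.

Fix $1\le p<\infty$ and put

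$$R_\varepsilon=\inf_{\bar f}\sup_{f\in F}\big(\mathrm E_f\|\bar f-f\|_\infty^p\big)^{1/p}.$$

Let $R^{\rm lin}_\varepsilon$ be the same infimum over linear estimators $\int\kappa(x,y)\,dY(y)$ with measurable kernels. We write

$$M=N(1/\varepsilon),\qquad \ell=\log M,\qquad\lambda=\varepsilon\sqrt{2\ell},\qquad \omega(y)=\sup\{g(0):g\in F,\ \|g\|\le y\}.$$

A *profile* is a function

$$h(k)=\sum_{i=1}^d H_i(\log(1+|k_i|)),$$

where each $H_i$ is nondecreasing and 1-Lipschitz on $[0,\infty)$, with $H_i(0)=0$. It describes a set that meets about $e^{h(l)}$ rectangles of a grid with sides $1/(1+|l_i|)$. To each profile we attach two convex sets of trigonometric polynomials:

$$F_h=\Big\{g:\sum_ka_k^2e^{h(k)}|\hat g(k)|^2\le1\Big\},\qquad Z_h=\Big\{z:\sum_{k\in[l]}|\hat z(k)|^2\le2\varepsilon^2h(l)\ \text{ for all }l\Big\}.$$

Informally, $F_h$ contains the peaks that a signal can repeat all over such a set, and $Z_h$ contains the shapes that the noise produces somewhere on it. Our formula is

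$$\Psi_\varepsilon=\frac12\sup_{h,h'}\ \sup\big\{\varphi(0):\ \varphi\in(F_h+F_{h'})\cap(Z_h+Z_{h'})\big\}.\tag{2.2}$$

We consider three regimes, all as $t\to\infty$.

**(A)** *Subcritical smoothness:* $N(t/N(t)^\alpha)/N(t)\to0$ for every $\alpha>0$.

**(B)** *Supercritical smoothness:* $N(t/N(t)^\alpha)/N(t)\to1$ for every $\alpha>0$.

**(C)** *One shape:* the smallest box containing $\{k:a_k\le t\}$ has $N(t)^{1+o(1)}$ points.

Condition (A) holds if $N$ is regularly varying with positive index, as for isotropic, anisotropic, mixed and additive Sobolev classes. Condition (B) holds if $N(t)\sim C(\log t)^q$, as for analytic and Gevrey classes. Condition (C) places no restriction on smoothness. It always holds for $d=1$, and it holds for any $d$ if each set $\{a_k\le t\}$ consists of the lattice points of a convex set.

For a vector $b$ of non-negative integers, define the profile

$$h_b(k)=\sum_i\log_+\frac{1+|k_i|}{1+b_i}.$$

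Thus $h_0$ is the largest profile. Put

$$\psi_A=\frac12\sup\{g(0)+g'(0)\},\tag{2.3}$$

where the supremum is over all $b,b'$, all $g\in F\cap Z_{h_{b'}}$ with spectrum in $[b]$, and all $g'\in F\cap Z_{h_b}$ with spectrum in $[b']$. Primes never denote derivatives. Put also

$$\psi_B=\sup\{z(0):z\in Z_{h_0},\ \hat z(k)=0\text{ if }a_k>1/\varepsilon\},\tag{2.4}$$

$$\psi_C=\frac12\max_{0\le s\le1}M^{-s^2/2}\,\omega\big((1+s)M^{s^2/2}\lambda\big).\tag{2.5}$$

Apart from a final truncation, our estimator is

$$\tilde f(x)=\frac12\Big[\max_h\min_{h'}\big(\tilde f_{hh'}(x)+r_{hh'}\big)+\min_h\max_{h'}\big(\tilde f_{hh'}(x)-r_{hh'}\big)\Big].\tag{2.6}$$

Here $h,h'$ range over a finite set of profiles, $\tilde f_{hh'}=\tilde f_{h'h}$ are kernel estimators obtained from the dual of (2.2), and $r_{hh'}+r_{h'h}\le2\Psi_\varepsilon$. These objects are specified in Section 3.

**Theorem 2.1.** *Under* (M) *and* (G),

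$$(\tfrac12+o(1))\Psi_\varepsilon\le R_\varepsilon\le(1+o(1))\Psi_\varepsilon .$$

*If in addition* (A), (B) *or* (C) *holds, then $R_\varepsilon\sim\Psi_\varepsilon$, and both are asymptotically equivalent to $\psi_A$, $\psi_B$ or $\psi_C$, respectively. In particular, $R_\varepsilon\sim\psi_C$ whenever $d=1$.*

**Theorem 2.2.** *Under* (M) *and* (G), *for every fixed $t>0$,*

$$R^{\rm lin}_\varepsilon\ge(1+o(1))\frac{\omega(t\lambda)}{1+t}.$$

*If $N(1/\lambda)\sim M$, the projection of the data on the frequencies $\{a_k\le1/\varepsilon\}$ has maximal risk at most $(1+o(1))\psi_B$. Under* (B) *this linear estimator is asymptotically minimax.*

**Theorem 2.3.** *Let $a_k=\exp(c\log^\nu(1+|k|))$, where $c>0$, $\nu>1$ and $|k|$ is the Euclidean norm. Then $R_\varepsilon^{\rm lin}\sim\varepsilon\sqrt{2M\log M}$, and*

$$\lim_{\varepsilon\to0}\frac{R_\varepsilon}{R_\varepsilon^{\rm lin}}=\begin{cases}1/2,&\nu<2,\\[1mm] \displaystyle\max_{0\le s\le1}\frac{1+s}{2}\exp\Big(-\frac{d^2s^2}{8c}\Big),&\nu=2,\\[2mm] 1,&\nu>2.\end{cases}$$

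**Remark 2.1.** Under (B) and (C) together, $R_\varepsilon\sim\varepsilon\sqrt{2M\log M}$. The upper bound is the Cauchy–Schwarz inequality in (2.4). For the lower bound take $s=1$ in (2.5) and use $\omega(y)\ge y\sqrt{N(1/y)}$. For $d=1$ and exponential weights this is the periodic form of Theorem 2.2 of Golubev *et al.* (1996).

**Remark 2.2.** Suppose that (C) holds and $N$ is regularly varying with index $2\theta\in(0,2)$. Lemma 3.7 evaluates $\omega$ and gives $\omega(t\lambda)\sim t^{1-\theta}\omega(\lambda)$. The expression maximized in (2.5) is at most $(1+s_0)\omega(\lambda)$ for $s\le s_0$. For $s>s_0>0$ it is eventually at most $\omega(2t\lambda)/t$, for any fixed $t$. Hence $R_\varepsilon\sim\omega(\lambda)/2$. By Theorem 2.2, linear estimators lose at least the factor $2\theta^\theta(1-\theta)^{1-\theta}$, which exceeds 1 unless $\theta=1/2$.

**Remark 2.3.** Both functions in (2.3) are needed. Consider the additive model, with $a_k=(1+|k|)^\beta$ on the coordinate axes, $\beta>1/2$, and $a_k=\infty$ elsewhere. Let $\omega_1$ be the modulus for $d=1$. The function $g$ can use axis $i$ only if $b_i>b_i'$, and $g'$ only if $b_i<b_i'$. For any $\eta>0$, frequencies outside $M^{1-\eta}\le|k|<M$ contribute negligibly, so the noise constraint reduces to an $L_2$-bound $\lambda$ on each axis. By symmetry and convexity, a function using $j$ axes has maximal value asymptotic to $\sqrt j\,\omega_1(\lambda\sqrt j)$. Therefore

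$$R_\varepsilon\sim\tfrac12\big(\lfloor d/2\rfloor^{1-1/(4\beta)}+\lceil d/2\rceil^{1-1/(4\beta)}\big)\,\omega_1(\lambda).$$

**Remark 2.4.** If $d\ge2$ and none of (A), (B), (C) holds, we determine the risk only within the factor 2. We do not claim that (2.2) is exact in that case.

## 3. Proofs of the theorems

We begin with notation and auxiliary results. Put

$$n=N(1/\lambda),\qquad\rho=\lambda\sqrt n .$$

By (G), $\lambda\to0$ and $n\le M\le C\ell n$. Taking equal coefficients on $\{a_k\le1/\lambda\}$ shows that $\omega(\lambda)\ge\rho$. By (M),

$$\prod_i(1+|k_i|)\le M\qquad\text{if }a_k\le1/\varepsilon .\tag{3.1}$$

Hence an element of any $Z_h$ with spectrum in $\{a_k\le1/\varepsilon\}$ has norm at most $\sqrt d\,\lambda$. The sets $F$, $F_h$ and $Z_h$ are preserved when Fourier coefficients are decreased in modulus, a fact we use repeatedly.

Dyadic summation in (G) gives $\sum_{a_k>t}a_k^{-2}\le CN(t)/t^2$. Splitting the frequencies at $a_k=1/\lambda$, we see that $\Psi_\varepsilon$, $\psi_A$ and $\psi_C$ are $O(\rho)$.

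Fix $\delta\in(0,1)$. By the same tail bound, we can choose $T\ge1$, independent of $\varepsilon$, such that $\Lambda=\{k:a_k\le T/\lambda\}$ satisfies

$$\sum_{k\notin\Lambda}|\hat f(k)|\le\delta\rho,\qquad f\in F.\tag{3.2}$$

From now on $\varepsilon$ is sufficiently small, so that $n\le|\Lambda|\le\min(M,C_0T^\gamma n)$. Choose $0<\eta<(d+2)^{-2}/2$ with $\eta^{1/4}(C_0T^\gamma)^{1/2}\le\delta$. For $g$ with spectrum in $\Lambda$,

$$\|g\|=O(\eta^{1/4}\lambda)\quad\Longrightarrow\quad\sum_k|\hat g(k)|=O(\delta\rho).\tag{3.3}$$

When $\delta$ or $\eta$ appears inside $O(\cdot)$, the implied constant is independent of both. Other constants may depend on them.

Put

$$Q=\lceil M^\eta\rceil,\qquad\Delta=\log Q,\qquad J=\lfloor1/\eta\rfloor+1,\qquad\sigma=(d+2)^2\Delta\le\ell .$$

For $j\in\{1,\dots,J\}^d$ define the *block*

$$S_j=\{k\in\Lambda:\ Q^{j_i-1}\le1+|k_i|<Q^{j_i}\text{ for all }i\}.$$

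The blocks partition $\Lambda$, and their number is bounded. Let $P_\Gamma$ be the projection on a set $\Gamma$ of frequencies, and write $P_j=P_{S_j}$. The *$j$-cells* are the rectangles of the grid with sides $Q^{-j_i}$. If $S_j$ is non-empty, (3.1) shows that there are at most $Q^dM$ of them.

**Lemma 3.1.** *Let $g$ have spectrum in $[m]$, where the $m_i$ are positive integers. Partition $\mathbb T^d$ into congruent rectangles $c$ with sides $1/m_i$. Then*

$$\sum_c\sup_c|g|^2\le C_d\,m_1\cdots m_d\,\|g\|^2 .$$

*Proof.* On an interval $I$ we have $\sup_I|g|^2\le2|I|^{-1}\int_I|g|^2+2|I|\int_I|\partial g|^2$. Apply this in each variable, sum over the rectangles and use Parseval's identity. □

In particular, if $g$ has spectrum in $S_j$, then

$$\{|g|>y\}\ \text{ meets at most }\ C\ell Q^dn\|g\|^2/y^2\ \ j\text{-cells}.\tag{3.4}$$

Next write $g*W(x)=\int g(x-y)\,dW(y)$. For $g$ as in the lemma, stationarity gives $\mathrm E\sup_c|g*W|^2\le C_d\|g\|^2$. Gaussian concentration and a union bound over $M^d$ rectangles then yield, for non-empty symmetric $\Gamma\subset\{a_k\le1/\varepsilon\}$,

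$$P\big\{\|\varepsilon P_\Gamma W\|_\infty>(C+y)\lambda|\Gamma|^{1/2}\big\}\le e^{-y^2\ell},\qquad y\ge0.\tag{3.5}$$

**Lemma 3.2.** *Let $h$ be a profile, and let $z$ have spectrum in $\Lambda$ and satisfy $\sum_{[l]}|\hat z|^2\le2\varepsilon^2(h(l)+\sigma)$ for all $l$. There is $z^\circ$ such that $|\hat z^\circ|\le|\hat z|$, $\sum_k|\hat z(k)-\hat z^\circ(k)|=O(\delta\rho)$ and*

$$\sum_{k\in[l]}|\hat z^\circ(k)|^2\le2\varepsilon^2(h(l)-\sigma)_+\qquad\text{for all }l.\tag{3.6}$$

*Proof.* Put $\tau=\sqrt{\sigma\ell}$. Delete the frequencies with $h(k)\le\tau$. They lie in a box $[l]$ with $h(l)\le d\tau$, so the deleted part has squared norm at most $2\varepsilon^2(d\tau+\sigma)$. Multiply the remaining coefficients by $\{(\tau-\sigma)/(\tau+\sigma)\}^{1/2}$. Then (3.6) holds, both when $h(l)\le\tau$ and when $h(l)>\tau$. The multiplication changes $z$ by at most $2(\sigma/\tau)\|z\|$ in norm, and $\|z\|^2\le(d+1)\lambda^2$. Thus $\|z-z^\circ\|=O(\eta^{1/4}\lambda)$, and (3.3) applies. □

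We now construct a finite set of profiles. Let $D=\{1,\dots,d\}\times\{1,\dots,J\}$, where $(i,r)$ labels the $r$th digit of $x_i$ in base $Q$. A $j$-cell is specified by the digits in $D_j=\{(i,r):r\le j_i\}$.

For $u\in[0,\Delta]^D$ write $u(A)=\sum_{e\in A}u_e$. Let $U_i$ be the continuous function that vanishes at 0, has slope $u_{(i,r)}/\Delta$ on $[(r-1)\Delta,r\Delta]$, and is constant beyond $J\Delta$. Define the profile

$$h^u(k)=\sum_i\big(U_i(\log(1+|k_i|))-(d+2)\Delta\big)_+ .$$

For $l\in\mathbb Z^d$ put $j(l)_i=\min\{J,\lfloor\Delta^{-1}\log(1+|l_i|)\rfloor+1\}$. Then $[l]\cap\Lambda$ is covered by the blocks $S_j$ with $j\le j(l)$ coordinatewise, and

$$h^u(k)\le\big(u(D_j)-(d+2)\Delta\big)_+\quad(k\in S_j),\qquad u(D_{j(l)})\le h^u(l)+d(d+3)\Delta.\tag{3.7}$$

Let $\mathcal H$ consist of the profiles $h^u$ for which all $u_e$ are multiples of $\Delta/|D|$. Its cardinality is bounded as $\varepsilon\to0$.

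For a kernel $K$ with spectrum in $\Lambda$, put

$$B_h(K)=\Big(\sum_{k\in\Lambda}\frac{|1-\hat K(k)|^2}{a_k^2e^{h(k)}}\Big)^{1/2},\qquad V_h(K)=\sup_{z\in Z_h}\langle K,z\rangle .$$

The next lemma is the main step. It says that at each point a single profile controls both the bias and the noise of all the kernels in a given family.

**Lemma 3.3.** *Let $\mathcal K$ be a family, of bounded cardinality, of kernels with spectrum in $\Lambda$ and $0\le\hat K\le1$. There are kernels $\bar K$, obtained by raising some coefficients $\hat K(k)$, $k\in\Lambda$, to 1, with the following property. With probability tending to 1 uniformly in $f\in F$, for every $x$ there is $h\in\mathcal H$ such that*

$$|\bar K*Y(x)-f(x)|\le B_h(K)+V_h(K)+O(\delta\rho)\qquad\text{for all }K\in\mathcal K .$$

*Proof.* Sums over $j$ run over the non-empty blocks.

*The bias.* Put $B_{K,j}^2=\sum_{S_j}(1-\hat K(k))^2a_k^{-2}$. To obtain $\bar K$, raise to 1 the coefficients at those $k\in S_j$ for which

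$$(1-\hat K(k))/a_k>B_{K,j}\sqrt{\ell/n}.$$

At most $n/\ell$ coefficients change in each block.

Fix $f\in F$. Let $w_j^2=\sum_{S_j}a_k^2|\hat f(k)|^2$ and $\beta_{K,j}=P_j(f-\bar K*f)$. Then

$$\sum_jw_j^2\le1,\qquad\|\beta_{K,j}\|_\infty\le w_jB_{K,j},\qquad\|\beta_{K,j}\|^2\le w_j^2B_{K,j}^2\,\ell/n .$$

Let $\alpha_j(x)$ be the largest $\alpha\in[0,\infty]$ such that $|\beta_{K,j}(x)|\le e^{-\alpha/2}w_jB_{K,j}$ for all $K\in\mathcal K$. By (3.4),

$$\{x:\alpha_j(x)<\alpha\}\ \text{ meets at most }\ e^{\alpha+(d+1)\Delta}\ \ j\text{-cells}.\tag{3.8}$$

*The noise.* Choose an orthonormal basis of the span of $\{P_j\bar K:K\in\mathcal K\}$. Let $q_j(x)$ be half the sum of $(g*W(x))^2$ over its elements $g$, so that

$$|P_j\bar K*W(x)|\le\sqrt{2q_j(x)}\,\|P_j\bar K\|.$$

For any $j'\in\{1,\dots,J\}^d$ and any $j'$-cell $c$, the variable $\sup_c(2\sum_{j\le j'}q_j)^{1/2}$ has bounded mean by Lemma 3.1. It is a 1-Lipschitz function of the noise, because different blocks are orthogonal. Hence

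$$P\Big\{\sup_c\sum_{j\le j'}q_j\ge q\Big\}\le e^{-q+C\sqrt q}.\tag{3.9}$$

*Types and their entropy.* Round $\min\{\alpha_j(x),|D|\Delta\}$ down to a multiple $\bar\alpha_j$ of $\Delta$. Round $\min\{q_j(x),(|D|+2)\Delta\}$ down to a multiple $\bar q_j$ of $\Delta/J^d$. Call $(\bar\alpha_j,\bar q_j)_j$ the *type* of $x$. A type is *frequent* if the event that some point has this type has probability at least $1/\ell$. The number of types is bounded. Therefore, with probability $1-O(1/\ell)$, every point has a frequent type.

Fix a frequent type and condition on its occurrence. In a fixed ordering, select the first $(J,\dots,J)$-cell that contains a point of this type. For $A\subset D$, let $H(A)$ be the Shannon entropy of the digits of this random cell with labels in $A$. The function $H$ is nondecreasing and submodular, and $H(A)\le|A|\Delta$. By (3.8),

$$H(D_j)\le\bar\alpha_j+(d+2)\Delta,\tag{3.10}$$

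the case $\bar\alpha_j=|D|\Delta$ being trivial.

By (3.9), the conditional probability that the selected cell lies in a given $j'$-cell is at most $\ell\exp(-\sum_{j\le j'}\bar q_j+C\sqrt\ell)$. Consequently

$$H(D_{j'})\ge\sum_{j\le j'}\bar q_j-\Delta.\tag{3.11}$$

In particular, no $\bar q_j$ equals its cap $(|D|+2)\Delta$.

*From entropy to a profile.* Put

$$G(A)=\Big(\sum_{j:\,D_j\subset A}\bar q_j-\Delta\Big)_+ .$$

This is a nondecreasing convex function of a nondecreasing supermodular function, so it is supermodular. A union of sets $D_j$ is again of the form $D_{j'}$, so (3.11) implies $G\le H$.

Frank's (1982) theorem states that if $G$ is supermodular and $H$ is submodular on the subsets of a finite set, with $G\le H$ and $G(\emptyset)=H(\emptyset)=0$, then some additive set function $u$ satisfies $G\le u\le H$. Applied to singletons, these inequalities give $u\in[0,\Delta]^D$. Round each $u_e$ down to a multiple of $\Delta/|D|$, and take $h=h^u\in\mathcal H$.

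Let $x$ be any point of the given type. By (3.7) and (3.10), $h(k)\le\alpha_j(x)$ for $k\in S_j$. Thus

$$\sum_j|\beta_{K,j}(x)|\le\Big(\sum_je^{-\alpha_j(x)}B_{K,j}^2\Big)^{1/2}\le B_h(K).$$

Allowing for both roundings, we also have

$$\sum_{j\le j(l)}q_j(x)\le u(D_{j(l)})+3\Delta\le h(l)+\sigma\qquad\text{for all }l .$$

So Lemma 3.2 applies to $z=\varepsilon\sum_j\sqrt{2q_j(x)}\,P_jK/\|P_jK\|$, where terms with $P_jK=0$ are omitted. Since $\|P_j\bar K\|\le\|P_jK\|+\sqrt{n/\ell}$,

$$|\varepsilon\bar K*W(x)|\le\langle K,z\rangle+o(\rho)\le V_h(K)+O(\delta\rho).$$

The frequencies outside $\Lambda$ contribute at most $\delta\rho$, by (3.2). □

For the lower bounds we use auxiliary random elements, all independent of $W$. Call a random function $\zeta$ *hidden given* a random element $\Xi$ if the total variation distance between the laws of $(\Xi,\zeta\,dx+\varepsilon\,dW)$ and $(\Xi,\varepsilon\,dW)$ tends to zero. It is then also hidden given any function of $\Xi$.

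**Lemma 3.4.** *Let $f,f',\zeta,\zeta'$ be random functions such that $P\{f,f'\in F\}\to1$, $\zeta$ is hidden given $f$, and $\zeta'$ is hidden given $f'$. Suppose that, with non-random bounds,*

$$\|f+\zeta-f'-\zeta'\|=o(\varepsilon),\qquad\|f-f'\|_\infty\ge2r>0 .$$

*Then $R_\varepsilon\ge(1+o(1))r$.*

*Proof.* Let $Y_g$ denote the observation with signal $g$. For an estimator $\bar f$ put $e(g,Y)=\min\{\|\bar f(Y)-g\|_\infty,2r\}$. The triangle inequality gives

$$\mathrm E\,e(f,Y_{f+\zeta})+\mathrm E\,e(f',Y_{f+\zeta})\ge2r .$$

In the second term we may replace $Y_{f+\zeta}$ by $Y_{f'+\zeta'}$ at a cost $o(r)$, since their conditional laws are at distance $o(1)$. As $\zeta$ and $\zeta'$ are hidden, we may then remove them at a cost $o(r)$. Each resulting term is at most the maximal risk of $\bar f$ plus $o(r)$. □

**Lemma 3.5.** *Let $\zeta=\sum_j\zeta_j$ have a bounded number of terms, with spectra in disjoint non-random symmetric sets. Suppose that $\|\zeta_j\|^2=2\varepsilon^2q_j$, where $q_j=O(\ell)$ is non-random. Let $\tilde\zeta$ be a conditionally independent copy of $\zeta$ given $\Xi$. If, for some fixed $c>0$ and every non-empty set $\mathcal A$ of indices,*

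$$P\{\langle\zeta_j,\tilde\zeta_j\rangle>\varepsilon^2/\ell\ \text{ for all }j\in\mathcal A\}\le\exp\Big(-\sum_{j\in\mathcal A}q_j-c\ell\Big),\tag{3.12}$$

*then $\zeta$ is hidden given $\Xi$.*

*Proof.* Put $L_j(\zeta)=\exp(\varepsilon^{-1}\int\zeta_j\,dW-q_j)$. The likelihood ratio of the two laws is $L=\mathrm E[\prod_jL_j\mid\Xi,W]$. Define $\bar L$ in the same way from

$$\bar L_j=L_j\,\mathbf 1\{\log L_j\le q_j+\ell^{2/3}\}.$$

Under the shifted law, $\log L_j$ is $N(q_j,2q_j)$. Hence $\mathrm E\bar L\to1$. For fixed $\zeta,\tilde\zeta$ the factors with different $j$ are independent, and

$$\mathrm E_W\,\bar L_j(\zeta)\bar L_j(\tilde\zeta)\le\min\big\{\exp(\langle\zeta_j,\tilde\zeta_j\rangle/\varepsilon^2),\ \exp(q_j+\ell^{2/3})\big\}.$$

Use the second bound when $\langle\zeta_j,\tilde\zeta_j\rangle>\varepsilon^2/\ell$, and the first otherwise. By (3.12), $\mathrm E\bar L^2\le1+o(1)$, so $\bar L\to1$ in $L_2$. Since $L\ge\bar L$ and $\mathrm EL=1$, it follows that $L\to1$ in $L_1$. □

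Write $g^x=g(\cdot-x)$. Call $g$ *flat* if $\|g\|=O(\lambda)$, $\hat g(0)=0$ and $|\hat g(k)|\le\ell\lambda/\sqrt n$ for all $k$. Any $g$ of norm $O(\lambda)$ becomes flat when the offending coefficients are deleted. This changes $g(0)$ by at most $\|g\|+\|g\|^2\sqrt n/(\ell\lambda)=o(\rho)$.

The autocorrelation $x\mapsto\langle g,g^x\rangle$ of a flat function has squared norm $\sum|\hat g(k)|^4\le C\ell^4\varepsilon^4/n$. Hence

$$\operatorname{mes}\{x:\langle g,g^x\rangle>\varepsilon^2/\ell\}\le C\ell^6/n.\tag{3.13}$$

If the spectrum of $g$ lies in $S_j$, this set meets at most $Q^{d+1}$ $j$-cells, by (3.4).

**Lemma 3.6.** *Let $z$ be flat, have spectrum in $\Lambda$ and satisfy* (3.6) *with $h=h_b$. Suppose that, given $\Xi$, the coordinates of $X\in\mathbb T^d$ are independent, with densities at most $\ell(1+b_i)$. Then $\pm z^X$ is hidden given $\Xi$.*

*Proof.* We verify (3.12) for the decomposition into blocks. We may assume that $P_jz\neq0$ for all $j\in\mathcal A$, since otherwise the probability is zero. Let $j'$ be the coordinatewise maximum of $\mathcal A$, and put $l_i=Q^{j'_i}-1$.

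At most $d$ members of $\mathcal A$ are needed to attain this maximum. An intersection of cells, one for each of these members, is empty or is a $j'$-cell. So the event in (3.12) confines $X-\tilde X$ to at most $Q^{d(d+1)}$ $j'$-cells. Each has probability at most

$$\prod_i\min\{1,\ell(1+b_i)Q^{-j_i'}\}\le\ell^de^{-h_b(l)}.$$

On the other hand, (3.6) gives $0<\sum_{\mathcal A}q_j\le h_b(l)-\sigma$. Since $\sigma\ge(d(d+1)+1)\Delta$, inequality (3.12) holds with $c=\eta/2$. □

**Lemma 3.7.** *If $N$ is regularly varying with index $2\theta\in[0,2)$, then, as $y\to0$,*

$$\omega(y)^2\sim\frac{\pi\theta}{\sin\pi\theta}\,\theta^{-\theta}(1-\theta)^{-(1-\theta)}\,y^2N(1/y),$$

*where the constant equals 1 for $\theta=0$.*

*Proof.* Lagrange duality gives $\omega(y)^2=\inf_{\tau>0}(y^2+\tau^2)S(\tau)$, where $S(\tau)=\sum_k(1+\tau^2a_k^2)^{-1}$. By Karamata's Abelian theorem, $S(\tau)\sim(\pi\theta/\sin\pi\theta)N(1/\tau)$. Since $S$ decreases and $\tau^2S(\tau)$ increases, we may restrict $t=\tau/y$ to a compact subset of $(0,\infty)$, with an arbitrarily small relative error. It remains to take the infimum of $(1+t^2)t^{-2\theta}$. □

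**Proof of Theorem 2.1.**

*The upper bound.* Fix $h,h'\in\mathcal H$ and work in the space of functions with spectrum in $\Lambda$. There $F_h+F_{h'}$ is a convex body and $Z_h+Z_{h'}$ is compact and convex, both symmetric about zero. By convex duality there is a kernel $K=K_{hh'}=K_{h'h}$ such that

$$B_h(K)+B_{h'}(K)+V_h(K)+V_{h'}(K)\le2\Psi_\varepsilon .$$

Replacing $\hat K$ by $\min\{|\hat K|,1\}$ increases none of these terms. Apply Lemma 3.3 to the resulting family, and define (2.6) with

$$\tilde f_{hh'}=\bar K_{hh'}*Y,\qquad r_{hh'}=B_h(K_{hh'})+V_h(K_{hh'}).$$

Denote the two terms in brackets in (2.6) by $f^+(x)$ and $f^-(x)$. On the event of Lemma 3.3, the profile attached to $x$ shows that

$$f^+(x)\ge f(x)-O(\delta\rho),\qquad f^-(x)\le f(x)+O(\delta\rho).$$

Let $h$ attain the outer maximum in $f^+(x)$, and let $h'$ attain the outer minimum in $f^-(x)$. Then

$$f^+(x)-f^-(x)\le r_{hh'}+r_{h'h}\le2\Psi_\varepsilon .$$

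Therefore $\|\tilde f-f\|_\infty\le\Psi_\varepsilon+O(\delta\rho)$ on this event.

Finally, project $\tilde f(x)$ on the interval with centre $P_\Lambda Y(x)$ and radius $C_1\rho$. By (3.2) and (3.5), for a suitable $C_1$ these intervals contain $f(x)$ for all $x$ with probability tending to 1. In that case the projection does not increase the error. After it, $\|\tilde f-f\|_\infty/\rho$ has bounded moments of all orders, uniformly on $F$. The exceptional events thus contribute $o(\rho)$ to the risk. As $\delta$ is arbitrary,

$$R_\varepsilon\le\Psi_\varepsilon+o(\rho).\tag{3.14}$$

*Evaluation of $\Psi_\varepsilon$.* Let

$$\varphi=g+g'=z+z',\qquad g\in F_h,\quad g'\in F_{h'},\quad z\in Z_h,\quad z'\in Z_{h'}.$$

Since $\varphi/2\in F\cap Z_{h_0}$, the pair $(\varphi/2,0)$ is admissible in (2.3). So we always have

$$\Psi_\varepsilon\le2\psi_A.\tag{3.15}$$

Project all five functions on $\Lambda$. This changes $\varphi(0)$ by at most $2\delta\rho$. Afterwards $\|\varphi\|\le2\sqrt d\,\lambda$, so deleting any further $o(n)$ frequencies costs $o(\rho)$.

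Assume (A). Delete the frequencies with $a_k\le M^{-\eta/4}/\lambda$, of which there are $o(n)$. Let $b_i$ be the largest integer in $[0,M]$ at which the $i$th summand of $h$ is at most $\eta\ell$. Define $b'$ from $h'$ in the same way.

On $\Lambda\setminus[b]$ we have $h>\eta\ell$, so the part of $g$ outside $[b]$ has norm at most $M^{-\eta/4}\lambda$. Also $h\le h_b+d\eta\ell\le h_b+\sigma$. Lemma 3.2 therefore replaces $z$ by $z^\circ\in Z_{h_b}$, whose coefficients vanish on $[b]$. The same holds for the primed objects.

Put $v_k=|\hat g(k)|\mathbf 1\{k\in[b]\}$ and $y_k=|\hat z^\circ(k)|$, and define $v_k',y_k'$ likewise. Since $v_ky_k=v_k'y_k'=0$,

$$\varphi(0)\le\sum_k\min(v_k+v_k',\,y_k+y_k')+O(\delta\rho)\le\sum_k\min(v_k,y_k')+\sum_k\min(v_k',y_k)+O(\delta\rho).$$

The functions with coefficients $\min(v_k,y'_k)$ and $\min(v_k',y_k)$ are admissible in (2.3). Hence $\Psi_\varepsilon\le\psi_A+o(\rho)$.

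Next, without any additional condition, $\varphi/2$ is admissible in (2.4). Hence $\Psi_\varepsilon\le\psi_B+o(\rho)$.

Assume (C). Then $\Lambda\subset[b]$ for some $b$ with $h_0(b)\le(1+o(1))\ell$. Delete the frequencies with $1+|k_i|\le M^{-\eta}(1+b_i)$ for some $i$. There are at most $M^{1-\eta+o(1)}=o(n)$ of them. Write $h(b)=\alpha\ell$ and $h'(b)=\alpha'\ell$, where we may assume $\alpha\le\alpha'\le1+o(1)$. On the remaining frequencies,

$$h\ge(\alpha-d\eta)_+\ell,\qquad h'\ge(\alpha'-d\eta)_+\ell,\qquad\text{and}\qquad\|\varphi\|\le(\sqrt\alpha+\sqrt{\alpha'})\lambda .$$

If $\alpha'\le(d+1)\eta$, then $\varphi(0)=O(\delta\rho)$ by (3.3). Otherwise put $s^2=(\alpha-(d+1)\eta)_+$, so that $\alpha'-d\eta\ge s^2+\eta$. Then

$$\varphi\in(1+M^{-\eta/2})M^{-s^2/2}F,\qquad\|\varphi\|\le(1+s+O(\sqrt\eta))\lambda .$$

Thus $\varphi(0)\le2\psi_C(1+O(\sqrt\eta))$, and $\Psi_\varepsilon\le\psi_C+o(\rho)$.

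*The lower bound $\psi_A$.* This needs only (M) and (G). Take nearly optimal $b,b',g,g'$ in (2.3). Project $g$ and $g'$ on $\Lambda$, apply Lemma 3.2 with the profiles $h_{b'}$ and $h_b$ respectively, and make both functions flat. We still have $g(0)+g'(0)\ge2\psi_A-O(\delta\rho)$.

Let $X,\xi,\xi'$ be independent and uniform on $\mathbb T^d$, $\prod_i[0,1/(\ell(1+b_i))]$ and $\prod_i[0,1/(\ell(1+b'_i))]$, respectively. Set

$$f=g^{X+\xi},\quad\zeta=-(g')^{X},\qquad f'=-(g')^{X+\xi'},\quad\zeta'=g^X .$$

The spectrum of $g$ lies in $[b]$, so $\|g^\xi-g\|=O(\lambda/\ell)=o(\varepsilon)$ and $\|g^\xi-g\|_\infty=o(\rho)$. The same holds for $g'$ and $\xi'$. Hence

$$\|f+\zeta-f'-\zeta'\|=o(\varepsilon),\qquad f(X)-f'(X)\ge2\psi_A-O(\delta\rho).$$

The variable $X+\xi$ is independent of $\xi$. By Lemma 3.6, $\zeta$ is hidden given $X+\xi$, and therefore given $f$. Likewise $\zeta'$ is hidden given $f'$. Lemma 3.4 yields

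$$R_\varepsilon\ge\psi_A-o(\rho).\tag{3.16}$$

*The lower bound $\psi_C$.* This too needs only (M) and (G). Take the optimal $s$ in (2.5) and a nearly optimal $g\in M^{-s^2/2}F$ with $\|g\|\le(1+s)\lambda$. Make $g$ flat and multiply it by $1-2\eta$. Then $g(0)\ge2\psi_C-O(\delta\rho)$, and there is $t\in[0,1]$ such that

$$t\|g\|\le(s-\eta)_+\lambda,\qquad(1-t)\|g\|\le(1-\eta)\lambda .$$

Let $m=\max\{1,\lfloor M^{s^2}/\ell\rfloor\}$. Take independent uniform points $X_1,\dots,X_m$ and an independent uniform index $I\in\{1,\dots,m\}$. Set

$$f=\sum_{i=1}^mg^{X_i},\quad\zeta=-t\,g^{X_I},\qquad f'=f-g^{X_I},\quad\zeta'=(1-t)\,g^{X_I}.$$

Then $f+\zeta=f'+\zeta'$ and $\|f-f'\|_\infty\ge g(0)$. If $m=1$, both $f$ and $f'$ lie in $F$. Otherwise, as $\hat g(0)=0$,

$$\mathrm E\sum_ka_k^2|\hat f(k)|^2\le mM^{-s^2}\le1/\ell ,$$

and the same bound holds for $f'$. So $P\{f,f'\in F\}\to1$.

We apply Lemma 3.5 with a single term. For $\zeta$ take $\Xi=(X_1,\dots,X_m)$. If $s\le\eta$ then $\zeta=0$. If $s>\eta$, then by (3.13) the probability in (3.12) is at most $1/m+C\ell^6/n\le M^{-s^2+o(1)}$, while $q\le(s^2-\eta^2)\ell$. For $\zeta'$ take $\Xi=f'$, which is independent of $X_I$. The probability is then at most $M^{-1+o(1)}$, while $q\le(1-\eta)\ell$. Both functions are hidden, and Lemma 3.4 gives

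$$R_\varepsilon\ge\psi_C-o(\rho)\ge(\tfrac12+o(1))\rho.\tag{3.17}$$

*The lower bound $\psi_B$.* Assume (B). The set $\Gamma=\{a_k\le1/(\varepsilon M)\}$ is contained in $\Lambda$, and $|\Gamma|\sim n\sim M$. Take a nearly optimal $z$ in (2.4) and project it on $\Gamma$, at a cost $o(\rho)$. Apply Lemma 3.2 with $h_0$ and make the result flat. Then $z(0)\ge\psi_B-O(\delta\rho)$.

Let $f_0$ be $\varepsilon M^{1/4}$ times a standard Gaussian element of the space of functions with spectrum in $\Gamma$. Let $X$ be independent and uniform, and set

$$f=f_0+z^X,\quad\zeta=-z^X,\qquad f'=f_0-z^X,\quad\zeta'=z^X .$$

Then $f+\zeta=f'+\zeta'$ and $\|f-f'\|_\infty\ge2z(0)$. Moreover,

$$\mathrm E\sum_ka_k^2|\hat f(k)|^2\le(\varepsilon M)^{-2}(\varepsilon^2M^{3/2}+d\lambda^2)\to0,$$

and similarly for $f'$. Since $\|z\|=o(\varepsilon M^{1/4})$, the laws of $(f,X)$ and $(f',X)$ are within $o(1)$ of that of $(f_0,X)$ in total variation. By Lemma 3.6, $\pm z^X$ is hidden given $f_0$, and hence also given $f$ or $f'$. Lemma 3.4 gives $R_\varepsilon\ge\psi_B-o(\rho)$.

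By (3.17), every term $o(\rho)$ above is $o(R_\varepsilon)$. The first assertion now follows from (3.14)–(3.16). In each of the three regimes we have shown, for the corresponding $\psi$, that

$$\psi-o(\rho)\le R_\varepsilon\le\Psi_\varepsilon+o(\rho)\le\psi+o(\rho).$$

This proves the second assertion. □

**Proof of Theorem 2.2.** For the upper bound, apply Lemma 3.3 to the single kernel with $\hat K=\mathbf 1_\Lambda$. Here $\bar K=K$, $B_h(K)=0$ and $V_h(K)\le\psi_B$. Together with (3.5), this shows that $P_\Lambda Y$ has risk at most $\psi_B+O(\delta\rho)$.

If $n\sim M$, the projection in the theorem uses only $o(n)$ further frequencies. By (3.2) and (3.5), they add at most $\delta\rho+o(\rho)$ to the risk. Since $\psi_B\ge\Psi_\varepsilon-o(\rho)\ge(\frac12+o(1))\rho$, the stated bound follows. Condition (B) implies $n\sim M$, so Theorem 2.1 gives asymptotic minimaxity.

For the lower bound, let a linear estimator with kernel $\kappa$ have maximal risk $r<\infty$. Its risk at $f=0$ shows that $\sup_x\|\kappa(x,\cdot)\|<\infty$. Average over translations by setting $K(y)=\int\kappa(v,v-y)\,dv$. By Jensen's inequality and the translation invariance of $F$,

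$$\sum_k|1-\hat K(k)|^2a_k^{-2}\le r^2,\qquad\mathrm E\max_i|\varepsilon K*W(x_i)|\le r$$

for every finite set of points $x_i$. Both bounds persist when $\hat K$ is replaced by $\min\{|\hat K|,1\}$, the second by Anderson's inequality. The first bound implies

$$\omega(t\lambda)\le r+t\lambda\|K\| .$$

If $\|K\|^2\le n/\ell$, the last term is $o(\rho)$. Otherwise the correlation function of $K*W$ has squared norm $\sum\hat K(k)^4/\|K\|^4\le\ell/n$. It therefore exceeds $1/\ell$ on a set of measure at most $\ell^3/n$. A greedy choice gives at least $n/\ell^3=M^{1-o(1)}$ points with pairwise correlations at most $1/\ell$. By the Sudakov–Fernique inequality, $r\ge(1+o(1))\lambda\|K\|$.

In both cases $\omega(t\lambda)\le(1+t+o(1))r+o(\rho)$. Since $\omega(t\lambda)\ge\min(1,t)\rho$, the result follows. □

**Proof of Theorem 2.3.** With $v_d$ the volume of the unit ball,

$$N(t)\sim v_d\exp\{d(c^{-1}\log t)^{1/\nu}\}.$$

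This function is slowly varying, so (G) holds by Potter's bounds. Conditions (M) and (C) are immediate. Lemma 3.7 gives $\omega(y)\sim y\sqrt{N(1/y)}$. Since $\lambda\sqrt M\to0$, Theorem 2.1 yields

$$R_\varepsilon\sim\frac\lambda2\sup_{0\le s\le1}(1+s)\sqrt{N(t_s)},\qquad t_s=\frac{M^{-s^2/2}}{(1+s)\lambda}.$$

Put $y=c^{-1}\log(1/\varepsilon)$. Then $\ell\sim dy^{1/\nu}$ and $\log t_s=cy-s^2\ell/2+O(\log\ell)$. Hence, uniformly in $s$,

$$\log\frac{N(t_s)}{M}=-(1+o(1))\frac{d^2s^2}{2\nu c}\,y^{2/\nu-1}+o(1).$$

It follows that $R_\varepsilon/(\lambda\sqrt M)$ tends to the stated limit in each of the three cases.

Taking $s=0$ shows that $n\sim M$. By Theorem 2.2 and condition (C),

$$R^{\rm lin}_\varepsilon\le(1+o(1))\psi_B\le(1+o(1))\lambda\sqrt M .$$

The same theorem gives $R^{\rm lin}_\varepsilon\ge(1+o(1))\lambda\sqrt M\,t/(1+t)$ for every $t>0$. Letting $t\to\infty$ completes the proof. □

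## References

Bertin, K. (2004) Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes. *Bernoulli*, **10**, 873–888.

Bolthausen, E. and Kistler, N. (2006) On a nonhierarchical version of the generalized random energy model. *Ann. Appl. Probab.*, **16**, 1–14.

Butucea, C., Ndaoud, M., Stepanova, N.A. and Tsybakov, A.B. (2018) Variable selection with Hamming loss. *Ann. Statist.*, **46**, 1837–1875.

Cai, T.T. and Low, M.G. (2004) Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.*, **32**, 552–576.

Donoho, D.L. (1994) Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields*, **99**, 145–170.

Frank, A. (1982) An algorithm for submodular functions on graphs. *Ann. Discrete Math.*, **16**, 97–120.

Gaïffas, S. (2007) Sharp estimation in sup norm with random design. *Statist. Probab. Lett.*, **77**, 782–794.

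Golubev, Y.K., Levit, B.Y. and Tsybakov, A.B. (1996) Asymptotically efficient estimation of analytic functions in Gaussian noise. *Bernoulli*, **2**, 167–181.

Guerre, E. and Tsybakov, A.B. (1998) Exact asymptotic minimax constants for the estimation of analytical functions in $L_p$. *Probab. Theory Related Fields*, **112**, 33–51.

Ingster, Yu.I. (1997) Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, **6**, 47–69.

Juditsky, A. and Nemirovski, A. (2020) Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. *Inf. Inference*, **9**, 423–453.

Korostelev, A.P. (1993) Exact asymptotical minimax estimate of a nonparametric regression in the uniform norm. *Theory Probab. Appl.*, **38**, 875–882.

Lepski, O.V. and Tsybakov, A.B. (2000) Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probab. Theory Related Fields*, **117**, 17–48.

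Pinsker, M.S. (1980) Optimal filtering of square integrable signals in Gaussian white noise. *Problems Inform. Transmission*, **16**, 120–133.

Tsybakov, A.B. (1998) Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.*, **26**, 2420–2469.
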